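# A Short Proof of the Radial Phase Transition for Gaussian Mixture NPMLEs

Claude

*Autonomous unpublished manuscript*

## Abstract

How many atoms does the nonparametric maximum likelihood estimator (NPMLE) of a Gaussian location mixture use when the data come from one Gaussian that is narrower than the kernel? Consider $n$ independent $\mathcal N(0,(1-\varepsilon_n)I_d)$ observations fitted with kernels of covariance $I_d$. The recent draft [Rad] finds the critical window for $\varepsilon_n$, both for $d=2$ and along every sequence $d_n\ge3$. Inside that window, the NPMLE is unique with probability tending to one, and its number of atoms minus one has a Poisson limit.

We give a short, self-contained proof of this theorem in the same generality. A single deterministic argument counts the atoms in all dimensions. Its input is that, at the relevant distances from the sample mean, the one-atom optimality field consists of one Gaussian bump and a background. The method also recovers the Poisson limit of the support count along the regularization path.

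## Contents

1. Introduction
2. Optimality Conditions and Radial Extremes
3. The Bump Field in Low and High Dimension
4. From Radial Patches to Fitted Atoms

## 1 Introduction

Maximum likelihood over all Gaussian location mixtures can fit several components to a homogeneous sample, because one remote observation can pay for a component of its own. Widening the kernels discourages such components. The draft [Rad] determines how much widening is needed in dimensions $d\ge2$, and it finds the law of the number of components at the transition. Its proof treats $d=2$, fixed $d\ge3$, and five ranges of growing dimension separately. We reach the same conclusions by a much shorter route.

For $d=d_n\ge2$ and independent $\mathcal N(0,I_d)$ vectors $Z_1,\dots,Z_n$, the data are

$$X_j=\sqrt{1-\varepsilon_n}\,Z_j,\qquad 0\le\varepsilon_n<1. \tag{1.1}$$

An NPMLE is a probability measure $G$ on $\mathbb R^d$ that maximizes $\sum_j\log\int e^{-|X_j-w|^2/2}\,dG(w)$. We write $\widehat K_n$ for the smallest support size of an NPMLE.

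### 1.1 Main results

Put $L=\log n$. In dimension two the relevant parameter is $\lambda_n=\varepsilon_nL/(1-\varepsilon_n)$. With $\Phi$ the standard normal distribution function, define $x_\lambda$ for $\lambda>0$ by

$$\sup_{r\in\mathbb R}\big\{\Phi(-r)+e^{x_\lambda-r^2/2}\big\}=e^\lambda. \tag{1.2}$$

In general dimension, let $f$ and $\overline F$ be the density and upper tail of the $\mathrm{Gamma}(d_n/2,1)$ law. Define $b_n$ by $n\overline F(b_n)=1$, and set

$$a_n=\frac{\overline F(b_n)}{f(b_n)},\quad \sigma_n^2=1-\frac1n,\quad R_n^\star=\frac{(n-1)^2}{n(n-2)}\log(n-1),\quad s_n^\star=\frac1{a_n}\Big(\frac{R_n^\star}{(1-\varepsilon_n)\sigma_n^2}-b_n\Big). \tag{1.3}$$

The following is the main theorem of [Rad].

**Theorem 1.1.** *Consider the model (1.1).*

1. *Let $d=2$. If $\lambda_n\to\lambda\in(0,\infty)$, then the NPMLE is unique with probability tending to one, and*
$$\widehat K_n-1\Rightarrow\mathrm{Pois}(e^{-x_\lambda}),\qquad \mathbb P\{\widehat K_n=1\}\to\exp\{-e^{-x_\lambda}\}.$$
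*If $\liminf_n\lambda_n>0$, then $\widehat K_n=O_{\mathbb P}(1)$.*

2. *Let $d_n\ge3$ be any sequence. If $s_n^\star\to s\in\mathbb R$, then the NPMLE is unique with probability tending to one, and*
$$\widehat K_n-1\Rightarrow\mathrm{Pois}(e^{-s}),\qquad \mathbb P\{\widehat K_n=1\}\to\exp\{-e^{-s}\}.$$
*If $\liminf_n s_n^\star>-\infty$, then $\widehat K_n=O_{\mathbb P}(1)$. If $s_n^\star\to\infty$, then $\mathbb P\{\widehat K_n=1\}\to1$.*

One further comparison gives the path theorem [Rad, Theorem 1.2]. For $d=2$, let $\varepsilon_n(s)$ be the defect at which $\lambda_n=s$, and put $x(s)=x_s$. For $d_n\ge3$, let $\varepsilon_n(s)$ be the defect at which $s_n^\star=s$, and put $x(s)=s$. Write $\widehat K_n(s)$ for the support count at $\varepsilon_n(s)$, using the same $Z_1,\dots,Z_n$ for all $s$. Let $\mathcal X$ be a Poisson process on $\mathbb R$ with intensity $e^{-t}dt$.

**Theorem 1.2.** *Suppose that $d=2$ and $I\subset(0,\infty)$ is a compact interval, or that $d_n\ge3$ and $I\subset\mathbb R$ is a compact interval. With probability tending to one, the NPMLE is unique for all $s\in I$. Moreover, $(\widehat K_n(s)-1)_{s\in I}$ converges in law to $(\mathcal X((x(s),\infty)))_{s\in I}$ in the Skorokhod $J_1$ topology.*

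We do not revisit the limits for the masses and directions of the atoms in [Rad, Proposition 6.23].

### 1.2 Ideas of the proof

The one-atom fit is optimal exactly when a sum $B$ of $n$ Gaussian bumps, centered at the observations, stays at or below one. We make three changes to the analysis of this field in [Rad].

First, we truncate the bumps at the level $(d\log L)^{-4}$. For $2\le d\le L^{30}$, this level is low enough for a plain net argument to control the truncated field. It is also high enough that no location sees two bumps above it. For $d>L^{30}$, near-orthogonality of the observations gives the same picture.

Second, we start from an arbitrary NPMLE and use two exact facts: the optimality inequality holds at the sample mean, and the fitted mixing measure has the sample mean as its barycenter. These bound the noncentral mass and the second moment of the fit on the correct scale, however large the dimension is. This step replaces the entropy bounds for mixtures, the local likelihood programs, and the Newton constructions in [Rad].

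Third, derivatives of a positive sum of Gaussian bumps are controlled by its values. A gap below one at a given distance from a maximum therefore persists at all smaller distances. This rules out split atoms, and no derivative of the random field needs a probabilistic estimate.

### 1.3 Related literature

The closest work is [Rad], which contains the only earlier proof we know. Both theorems and their normalizations are due to it. We also take several ingredients from it and prove them again here:

- the bump representation, monotonicity in $\varepsilon_n$, and the barycenter identity;
- the Gamma tail computation and the two-dimensional profile;
- the near-simplex Gram matrix and the test point $\frac{n-2}{n-1}(X_i-\bar X)$;
- the bound on the fitted optimality field by a multiple of $B$, and uniqueness of the weights through a nearly diagonal matrix.

The estimator originates with Robbins [Rob50] and Kiefer and Wolfowitz [KW56]. Its optimality conditions are due to Lindsay [Lin83]; see [SGS25] for the multivariate Gaussian case. Polyanskiy and Wu [PW20] bound the support size in one dimension. Han, Shen and Wu [HSW26] show that it is tight for finite mixtures in fixed dimension when the means are constrained to a cube. Wang [Wan26] proves almost-sure uniqueness, which implies the uniqueness assertions of Theorem 1.1, although we do not use his result. Collapse of the fitted means under an inflated variance is studied at the population level in [SBB26].

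At a fixed location, the uncentered version of $B$ is a normalized partition function of the random energy model. Truncation of such sums, and the Gaussian tail term at the critical temperature, are familiar from that setting [BKL02, BBM05].

## 2 Optimality Conditions and Radial Extremes

This section collects the deterministic facts about Gaussian bumps and the extreme-value facts about the radii. None of them requires a restriction on the growth of $d_n$.

### 2.1 Notation and likelihood geometry

We usually drop the subscript $n$ and take $n$ large. Positive constants $c,C$ may change between occurrences but never depend on $n$ or $d$. The symbols $\lesssim$ and $\asymp$ hide such constants.

Measure component locations from the sample mean $\bar X$, and put

$$q_j=X_j-\bar X,\qquad h_j=\frac{e^{|q_j|^2/2}}n,\qquad g_j(w)=\frac{e^{w\cdot q_j-|w|^2/2}}n=h_je^{-|w-q_j|^2/2},\qquad B=\sum_jg_j. \tag{2.1}$$

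Then $M_j=n\int g_j\,dG$ is the likelihood ratio of $G$ to $\delta_0$ at the $j$th observation. We use the following standard facts ([Lin83], [SGS25, Lemma 1]). An NPMLE exists, and all NPMLEs have the same vector $(M_j)$. A measure $G$ is an NPMLE if and only if

$$\Gamma(w):=\sum_j\frac{g_j(w)}{M_j}\le1\qquad\text{for all }w. \tag{2.2}$$

In that case $G$ is supported on the *contacts*, the points where $\Gamma=1$.

At a contact, $\nabla\Gamma=0$ says that $w=\sum_jg_j(w)q_j/M_j$. So contacts lie in the convex hull of the $q_j$. Integrating this identity against $G$ gives

$$\int w\,dG(w)=\frac1n\sum_jq_j=0. \tag{2.3}$$

In particular, $\widehat K_n=1$ if and only if $B\le1$. Since

$$B\big(t/\sqrt{1-\varepsilon}\big)=\frac1n\sum_j\exp\Big\{t\cdot(Z_j-\bar Z)-\frac{|t|^2}{2(1-\varepsilon)}\Big\},$$

the event $\{\widehat K_n=1\}$ increases with $\varepsilon$.

The first lemma converts bounds on values into bounds on curvature.

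**Lemma 2.1.** *Let $F$ be a nonnegative linear combination of the $g_j$, and let $v$ be a unit vector. The following hold with absolute constants.*

*(a) For $p=1,2,3$, we have $|\partial_v^pF(w)|\le C\{F(w+v)+F(w-v)\}$.*

*(b) Suppose that $F(w)=1$, $\nabla F(w)=0$, and $F\le2$ within distance $2$ of $w$. Then, for $0<t\le r\le1$,*
$$\frac{1-F(w+tv)}{t^2}\ge\frac{1-F(w+rv)}{r^2}-Cr.$$

*Proof.* Put $z=v\cdot(q_j-w)$. The derivative $\partial_v^pg_j(w)$ is $g_j(w)$ times a fixed polynomial in $z$, while $g_j(w+v)+g_j(w-v)=2e^{-1/2}g_j(w)\cosh z$. This proves (a). In (b), part (a) bounds $\partial_v^3F$ between $w$ and $w+v$. By Taylor's theorem, both quotients are within $Cr$ of $-\frac12\partial_v^2F(w)$. □

The second lemma describes the shape that the field will have near an extreme observation.

**Lemma 2.2.** *For $\beta\in[0,1]$, $h>0$ and a unit vector $u$, put*
$$\Psi_h(y)=\beta\Phi(-u\cdot y)+he^{-|y|^2/2},\qquad y_h=-\frac{\beta u}{\sqrt{2\pi}\,h}.$$
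*Then $\Psi_h$ attains its maximum $T(h)$ at $y_h$. If $h$, $1/h$ and $|y|$ are bounded, then $T(h)-\Psi_h(y)\ge c|y-y_h|^2$. The function $T$ is continuous and strictly increasing, and $\max\{\beta,h\}\le T(h)\le\beta+h$.*

*Proof.* Write $y=ru+z$ with $z\perp u$, and put $\psi(r)=\Psi_h(ru)$. Then

$$\Psi_h(y)=\psi(r)-he^{-r^2/2}\big(1-e^{-|z|^2/2}\big),\qquad \psi'(r)=-h\,(r-u\cdot y_h)\,e^{-r^2/2}.$$

These identities give the first two claims. The remaining ones hold because $\Psi_h(y)$ is strictly increasing and $1$-Lipschitz in $h$, and its maximum is attained. □

Taking $\beta=1$ shows that $x_\lambda$ is well defined, continuous and strictly increasing, and that it tends to infinity with $\lambda$. For $\beta=e^{-\lambda}$, equation (1.2) becomes $T(e^{x_\lambda-\lambda})=1$.

### 2.2 Gamma extremes and centering

We use the chi-square bounds of Laurent and Massart [LM00]: for $t>0$,

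$$\mathbb P\{\chi_d^2\ge d+2\sqrt{dt}+2t\}\le e^{-t},\qquad \mathbb P\{\chi_d^2\le d-2\sqrt{dt}\}\le e^{-t}. \tag{2.4}$$

**Lemma 2.3.** *For every sequence $d_n\ge2$, the following hold.*

*(a) $n\overline F(b+at)\le e^{-t}$ for all $t\in\mathbb R$, and $n\overline F(b+at)\to e^{-t}$ for each fixed $t$.*

*(b) $b\asymp d+L$, $\ 0\le b-d/2\lesssim\sqrt{bL}$, and $a\asymp\sqrt{b/L}$.*

*(c) If $d_n\ge3$, then $b-L\to\infty$.*

*Proof.* Put $k=d/2\ge1$. The density $f$ is log-concave, and hence so is $\overline F$. The inequality in (a) says that $\log\overline F$ lies below its tangent at $b$.

Gamma laws increase stochastically with their shape. Comparison with shape $1$ gives $b\ge L$. Comparison with shape $3/2$, whose tail at $y$ is of order $\sqrt y\,e^{-y}$, gives (c). Next, $(b-k)/\sqrt k\to\infty$. This follows from $b\ge L$ along subsequences with $k$ bounded, and from the central limit theorem when $k\to\infty$. By (2.4), $b\le k+\sqrt{dL}+L$. This proves the first two claims of (b).

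Let $\alpha=(b-k+1)/b$ and $z=t/(b-k+1)$. For $z>-1$,

$$\log\frac{f(b+t/\alpha)}{f(b)}=-t+(k-1)\{\log(1+z)-z\}.$$

The last term is nonpositive, and it tends to zero for fixed $t$ because $kz^2\to0$. By dominated convergence, $\alpha\overline F(b+t_n/\alpha)/f(b)\to e^{-t}$ whenever $t_n\to t$. Taking $t_n=0$ gives $\alpha a\to1$, and hence $a\gtrsim\sqrt{b/L}$. Taking $t_n=\alpha at$ completes (a).

Finally, $\overline F(k-2\sqrt k)\ge3/4$ by Chebyshev's inequality. The inequality in (a) then gives $a(L-1)\le b-k+2\sqrt k\lesssim\sqrt{bL}$. □

Define the independent radial excesses

$$\zeta_j=\frac{|Z_j|^2/2-b}{a}.$$

By Lemma 2.3(a), their point process converges to $\mathcal X$ on every half-line $(t,\infty)$.

Until Section 4.2 we assume that we are in one of the two critical windows, with this notation:

- If $d=2$ and $\lambda_n\to\lambda\in(0,\infty)$, put $s=\lambda$, $x=x_\lambda$ and $\beta=e^{-\lambda}$.
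- If $d_n\ge3$ and $s_n^\star\to s\in\mathbb R$, put $x=s$ and $\beta=0$.

Note that $R^\star=L+O(1/n)$. For $d=2$ we have $b=L$ and $a=1$, so $s^\star=\lambda_n+o(1)\to s$ in this case too.

The scale on which bump heights vary is $\delta=(1-\varepsilon)\sigma^2a$. By (1.3), $(1-\varepsilon)\sigma^2(b+as^\star)=R^\star$, and $a/b\lesssim1/L$ by Lemma 2.3(b). Hence

$$1-\varepsilon=\frac Lb\{1+O(1/L)\},\qquad \delta\asymp\sqrt{\frac L{d+L}},\qquad e^{-\varepsilon L}\to\beta. \tag{2.5}$$

For $d\ge3$, the last limit follows from $\varepsilon L=L(b-L)/b+O(1)$ and Lemma 2.3(c). The same computation shows that $\varepsilon_n(s)\in(0,1)$ for large $n$. For $d=2$ we have $\delta\to1$. In both cases $\varepsilon\gtrsim1/L$, $(1-\varepsilon)d\lesssim L$, and

$$\sigma^2|X_j|^2/2=R^\star+\delta(\zeta_j-s^\star). \tag{2.6}$$

The factor $\sigma^2$ accounts for centering in every dimension.

**Lemma 2.4.** *Put $\Delta_j=|q_j|^2/2-R^\star$. Then $\max_j|\Delta_j-\delta(\zeta_j-s)|=o_{\mathbb P}(\delta)$.*

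*Proof.* Let $\widetilde Z_j=Z_j-\bar Z$. Expanding $|\widetilde Z_j+\bar Z|^2$ gives

$$|\widetilde Z_j|^2-\sigma^2|Z_j|^2=\frac{|Z_j|^2-d}n-\frac{n|\bar Z|^2-d}n-2\widetilde Z_j\cdot\bar Z.$$

By (2.4) and a union bound, both numerators are $O_{\mathbb P}(\sqrt{bL})$ uniformly in $j$, and $\max_j|\widetilde Z_j|^2=O_{\mathbb P}(b)$. The vector $\bar Z\sim\mathcal N(0,I_d/n)$ is independent of the residuals, so $\max_j|\widetilde Z_j\cdot\bar Z|=O_{\mathbb P}(\sqrt{bL/n})$. The whole expression is therefore $O_{\mathbb P}(aL/\sqrt n)=o_{\mathbb P}(a)$. Multiply by $(1-\varepsilon)/2$ and use (2.6). □

## 3 The Bump Field in Low and High Dimension

This section contains the remaining probabilistic estimates. We prove one description of $B$, first for $d\le L^{30}$ and then for $d>L^{30}$. A general sequence $d_n$ splits into two such subsequences.

Fix $K\ge1$ and let

$$\mathcal E_K=\Big\{\max_j\zeta_j\le K,\quad \#\{j:\zeta_j>x-1\}\le K\Big\}.$$

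By Lemma 2.3(a) and Markov's inequality, $\mathbb P(\mathcal E_K^c)\le e^{-K}+e^{1-x}/K$.

Throughout Sections 3 and 4.1 we work on $\mathcal E_K$ and discard finitely many events of probability $o(1)$. The first of these makes the error in Lemma 2.4 equal to $o(\delta)$. All $O$ and $o$ terms are then deterministic and uniform over indices and locations. They may depend on $K$ and $s$. In particular, $|X_j|^2$ and $|q_j|^2$ are at most $2L+O(1)$, and $h_j\le C$.

Define a ball, a shell and the background field by

$$\mathcal W=\{|w|\le2\sqrt L\},\qquad \mathcal S=\{\sqrt L/4\le|w|\le2\sqrt L\},\qquad H=B-\max_jg_j.$$

Fix a constant $0<c_0\le(1-\beta^{1/32})/2$, and call $P_j=\{w:g_j(w)\ge c_0\}$ the *patch* of observation $j$. A nonempty patch is a ball of bounded radius about $q_j$, and then $h_j\asymp1$ and $|q_j|=\sqrt{2L}+o(1)$.

**Proposition 3.1.** *On $\mathcal E_K$, outside an event of probability $o(1)$, the following hold.*

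*(a) For $|w|\le\sqrt L/4$, we have $B(w)\le e^{-\varepsilon|w|^2/2}+O(L^{-6})$.*

*(b) For $w\in\mathcal S$, the second largest of the numbers $g_j(w)$ is $o(1)$, and*
$$H(w)=e^{-\varepsilon|w|^2/2}\,\Phi\big(\sqrt{2L}-|w|\big)+o(1).$$

*(c) If $d\ge3$ and $P_i\ne\varnothing$, then $\max_{P_i}B=e^{\Delta_i}+o(\delta)$.*

### 3.1 Truncation in low dimension

Assume $2\le d\le L^{30}$. We work with the independent bumps $g_j^\circ(w)=n^{-1}e^{w\cdot X_j-|w|^2/2}$. Since $\mathbb E|\bar X|^2\lesssim L/n$, we may assume that the common factor $g_j/g_j^\circ=e^{-w\cdot\bar X}$ is $1+O(n^{-1/3})$ on $\mathcal W$. Completing the square gives, for $\psi\ge0$,

$$n\,\mathbb E\big[g_1^\circ(w)\psi(X_1)\big]=e^{-\varepsilon|w|^2/2}\,\mathbb E\,\psi\big(X_1+(1-\varepsilon)w\big). \tag{3.1}$$

Thus the truncated field $S_\theta=\sum_j\min\{g_j^\circ,\theta\}$ has mean at most $e^{-\varepsilon|w|^2/2}$.

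**Lemma 3.2.** *If $\theta>0$ and $\eta\in(0,1)$ satisfy $\eta^2/\theta\gg d\log(L/\eta)$, then $\sup_{\mathcal W}|S_\theta-\mathbb ES_\theta|=O(\eta)$ on $\mathcal E_K$, outside an event of probability $o(1)$.*

*Proof.* At a fixed $w$, the summands lie in $[0,\theta]$ and their variances sum to at most $\theta$. By Bernstein's inequality, a deviation larger than $\eta$ has probability at most $2e^{-\eta^2/(3\theta)}$. The ball $\mathcal W$ has an $(\eta/\sqrt L)$-net with at most $(5L/\eta)^d$ points. We may therefore assume that the deviation is at most $\eta$ on the net, where consequently $S_\theta\le2$.

Since $\nabla\log g_j^\circ=X_j-w$, the function $\log S_\theta$ is $4\sqrt L$-Lipschitz on $\mathcal W$. By (3.1), $\mathbb ES_\theta$ has Lipschitz constant at most $\mathbb E|X_1|+2\sqrt L\lesssim\sqrt L$. Both functions $S_\theta$ and $\mathbb ES_\theta$ thus change by $O(\eta)$ between any point and the nearest net point. □

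Put $N=d\log L$. By (2.5), $\delta\gtrsim d^{-1/2}\ge N^{-1/2}$.

**Lemma 3.3.** *On $\mathcal E_K$, outside an event of probability $o(1)$, each $w$ has at most one index $j$ with $g_j^\circ(w)>N^{-4}$.*

*Proof.* We have $\log g_j^\circ(w)=|X_j|^2/2-L-|w-X_j|^2/2$. So $g_j^\circ(w)>N^{-4}$ forces

$$|w-X_j|^2\le9\log N,\qquad |X_j|^2/2\ge L-4\log N.$$

By (2.6), the second inequality gives $\zeta_j\ge-C\sqrt N\log N$. If two indices satisfy these conditions, their observations have norms above $\sqrt L$ and lie within $6\sqrt{\log N}$ of each other. As $\log N\lesssim\log L$, their directions are within $L^{-1/3}$.

The directions are independent, uniform, and independent of the radii. A spherical cap of chordal radius $t$ has normalized area at most $t^{d-1}$, because it is part of the boundary of a convex subset of a ball of radius $t$. By Lemma 2.3(a), the expected number of such pairs is at most

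$$e^{2C\sqrt N\log N}L^{-(d-1)/3}\le\exp\{2C\sqrt N\log N-N/6\}\to0.\qquad\square$$

*Proof of Proposition 3.1 for $d\le L^{30}$.* For $|w|\le\sqrt L/4$, every $g_j^\circ(w)$ is at most $n^{-1/2}$. Lemma 3.2 with $(\theta,\eta)=(n^{-1/2},L^{-6})$ gives (a).

Now take $(\theta,\eta)=(N^{-4},N^{-1})$. This is allowed because $\eta^2/\theta=N^2$ and $d\log(L/\eta)\lesssim N$. By Lemma 3.3, the second largest $g_j^\circ$ is at most $\theta$, and the sum of all but the largest is within $\theta$ of $S_\theta$. Hence

$$H=\mathbb ES_\theta+O(1/N)=\mathbb ES_\theta+o(\delta)\qquad\text{on }\mathcal W. \tag{3.2}$$

Suppose $d\ge3$. On $\mathcal S$ we have $\mathbb ES_\theta\le e^{-\varepsilon L/32}$, and this is $o(\delta)$. Indeed, if $b\le2L$, then $\delta\asymp1$ and $\varepsilon L\to\infty$. If $b>2L$, then $\varepsilon\ge1/3$ and $\delta\gtrsim L^{-15}$. So $H=o(\delta)$ on $\mathcal S$, which proves (b). On $P_i$ the largest bump is $g_i$, so $\max_{P_i}B=h_i+o(\delta)$. Since $h_i=e^{\Delta_i}+O(1/n)$, this proves (c).

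Suppose $d=2$ and $w\in\mathcal S$. Put $t=\sqrt{1-\varepsilon}\,|w|\asymp\sqrt L$, and let $\xi$ be standard normal. By (3.1),

$$\mathbb ES_\theta(w)=e^{-\varepsilon|w|^2/2}\,\mathbb E\min\{1,e^{t(z-\xi)}\},\qquad z=\frac{L-|w|^2/2+\varepsilon|w|^2+\log\theta}{t}.$$

The last expectation lies between $\Phi(z)$ and $\Phi(z)+1/t$. Since $\varepsilon|w|^2+|\log\theta|=o(\sqrt L)$,

$$z=\big(\sqrt{2L}-|w|\big)\frac{\sqrt{2L}+|w|}{2t}+o(1).$$

The fraction is at least $1/2$, and it tends to one when $\sqrt{2L}-|w|$ stays bounded. Thus $\Phi(z)=\Phi(\sqrt{2L}-|w|)+o(1)$ uniformly, and (3.2) gives (b). □

### 3.2 Near-orthogonality in high dimension

Assume $d>L^{30}$. Then $\delta\asymp\sqrt{L/d}$ and $L\delta\lesssim L^{-27/2}$.

Each $|\widetilde Z_i\pm\widetilde Z_j|^2$ is a bounded multiple of a $\chi_d^2$ variable. By polarization, (2.4) and a union bound, we may assume that

$$\widetilde Z_i\cdot\widetilde Z_j=d\,(\mathbf 1_{i=j}-1/n)+O(\sqrt{dL})\qquad\text{for all }i,j.$$

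Lemma 2.3(b) gives $b+as^\star=d/2+O(\sqrt{dL})$, so $(1-\varepsilon)d=2R^\star/\sigma^2+O(L\delta)$. Multiplying the display by $1-\varepsilon\asymp L/d$ yields

$$\Delta_i=O(L\delta),\qquad q_i\cdot q_j=-\frac{2R^\star}{n-1}+O(L\delta)\quad(i\ne j). \tag{3.3}$$

*Proof of Proposition 3.1 for $d>L^{30}$.* For $w\in\mathcal W$, let $J=\{j:w\cdot q_j>L^{-6}\}$. We use the standard almost-orthogonality bound

$$|J|^2L^{-12}\le|w|^2\Big|\sum_{j\in J}q_j\Big|^2\le4L\big(3L|J|+CL^{-27/2}|J|^2\big),$$

which gives $|J|\lesssim L^{14}$. The bumps outside $J$ sum to at most $e^{L^{-6}-|w|^2/2}$. For $i\ne j$, (3.3) gives

$$g_i(w)g_j(w)\le n^{-2}e^{|q_i+q_j|^2/4}\lesssim1/n.$$

So every bump except the largest is $O(n^{-1/2})$, and $H(w)\le e^{-|w|^2/2}+O(L^{-6})$. This proves (b), where both sides are $o(1)$. It also proves (a), because the largest bump is at most $n^{-1/2}$ when $|w|\le\sqrt L/4$.

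For (c), put $\chi=(n-2)/(n-1)$ and $w_\ast=\chi q_i$. The numbers $2\chi-\chi^2$ and $\chi^2+2\chi/(n-1)$ both equal $1-(n-1)^{-2}$, and multiplying this by $R^\star$ gives $\log(n-1)$. Hence (3.3) yields

$$g_i(w_\ast)=\frac{n-1}n\,e^{\Delta_i}\{1+O(L\delta/n^2)\},\qquad g_j(w_\ast)=\frac{1+O(L\delta)}{n(n-1)}\quad(j\ne i).$$

Summing gives $B(w_\ast)=e^{\Delta_i}+O(L\delta/n)$. Also $q_i-w_\ast=q_i/(n-1)$ and $\sum_{j\ne i}(q_j-w_\ast)=-(n-1)q_i$. The leading terms in the gradient therefore cancel:

$$|\nabla B(w_\ast)|=\Big|\sum_jg_j(w_\ast)(q_j-w_\ast)\Big|=O(L^{3/2}\delta/n).$$

We have $h_i=1+o(1)$, and by (b), $B-g_i=o(1)$ within any bounded distance of $q_i$. Consider the ball of radius $1/2$ about $q_i$, which lies in $P_i$ and contains $w_\ast$. There $\partial_v^2g_i\le-\frac34g_i$, while $\partial_v^2(B-g_i)=o(1)$ by Lemma 2.1(a). So $B$ is concave on this ball, and its maximum there is at most $B(w_\ast)+|\nabla B(w_\ast)|$. On the rest of $P_i$, $B\le e^{-1/8}+o(1)$. This proves (c). □

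### 3.3 Patch profiles and gaps

We now put Proposition 3.1 in a form that does not distinguish between dimensions. Let

$$A=\{i:\zeta_i>x-1/K,\ P_i\ne\varnothing\},$$

so that $|A|\le K$.

**Corollary 3.4.** *On the event of Proposition 3.1, the following hold.*

*(i) $B(w)\le1-c|w|^2/L$ for $|w|\le\sqrt L/4$.*

*(ii) If $P_i\ne\varnothing$ and $u_i=q_i/|q_i|$, then, uniformly for bounded $y$,*
$$\max_{j\ne i}g_j(q_i+y)=o(1),\qquad \sum_{j\ne i}g_j(q_i+y)=\beta\Phi(-u_i\cdot y)+o(1).$$
*In particular, the patches are disjoint. Moreover, $\max_{P_i}B\le1+C\delta$.*

*(iii) If $\zeta_i\ge x+1/K$, then $i\in A$ and $\max_{P_i}B\ge1+c\delta$.*

*(iv) $B(w)\le1-c\delta|w|^2/L$ on $\mathcal W\setminus\bigcup_{i\in A}P_i$.*

*Proof.* For $|w|\ge L^{-2}$, (i) follows from Proposition 3.1(a) and $\varepsilon\gtrsim1/L$. Since $B(0)=1$ and $\nabla B(0)=0$, Lemma 2.1(b) with $r=L^{-2}$ extends it to smaller $w$.

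At $q_i+y$ we have $g_i\gtrsim1$, so $g_i$ is the largest bump. Also $|q_i+y|=\sqrt{2L}+u_i\cdot y+o(1)$, and $e^{-\varepsilon|q_i+y|^2/2}\to\beta$ by (2.5). The display in (ii) now follows from Proposition 3.1(b).

We next show that $\max_{P_i}B$ is always at most $1+C\delta$, is at least $1+c\delta$ if $\zeta_i\ge x+1/K$, and is at most $1-c\delta$ if $\zeta_i\le x-1/K$.

For $d\ge3$, these bounds follow from Proposition 3.1(c) and $\Delta_i=\delta(\zeta_i-x)+o(\delta)$. When $\zeta_i\ge x+1/K$, the patch is nonempty because $h_i\ge1-o(1)$.

For $d=2$, we have $\delta\to1$ and $h_i=e^{\zeta_i-\lambda+o(1)}$ for bounded $\zeta_i$. By (ii), $B(q_i+y)=\Psi_{h_i}(y)+o(1)$. Both upper bounds follow from Lemma 2.2 and $T(e^{x-\lambda})=1$. If $\zeta_i\ge x+1/K$, then $T(h_i)\ge1+c$. In that case $g_i(q_i+y_{h_i})\ge1-\beta\ge c_0$, so $q_i+y_{h_i}\in P_i$, and the lower bound follows.

Finally, at points of $\mathcal S$ outside all patches, $B\le c_0+\beta^{1/32}+o(1)\le1-c_0+o(1)$. Together with (i) and the bound $1-c\delta$ on patches not indexed by $A$, this proves (iv). □

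## 4 From Radial Patches to Fitted Atoms

This section determines the support of the NPMLE from Corollary 3.4 and then proves the two theorems. The counting argument is deterministic and treats all dimensions together.

### 4.1 Counting contacts

**Proposition 4.1.** *On the event of Proposition 3.1, the NPMLE is unique. It has one atom near the origin, at most one atom in each $P_i$ with $i\in A$, and no other support. If $\zeta_i\ge x+1/K$, then $P_i$ does contain an atom.*

*Proof.* Let $G$ be any NPMLE. All contacts lie in $\mathcal W$. Put

$$m_i=nG(P_i)\ \ (i\in A),\qquad m_j=0\ \ (j\notin A),\qquad m=\sum_im_i,\qquad V=\int|w|^2\,dG.$$

Let $z_j(w)=w\cdot q_j-|w|^2/2$ and $\varphi(z)=e^z-1-z\ge0$. By (2.3),

$$M_j=1-\frac V2+\int\varphi(z_j)\,dG. \tag{4.1}$$

On $\mathcal W$ we have $\varphi(z_j)=ng_j+O(L)$. Thus, on $P_i$, $\varphi(z_i)\asymp n$ and $\varphi(z_j)=o(n)$ for $j\ne i$. In particular, $M_j\ge1-V/2+cm_j$ for all $j$.

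**Step 1: mass and second moment.** The inequality $\Gamma(0)\le1$ says that $\sum_j(1-1/M_j)\ge0$. Bound the terms with $j\in A$ by $1$ and the others by $M_j-1$. By Corollary 3.4, $\sum_{j\notin A}g_j$ is at most $\beta+o(1)$ on the patches indexed by $A$, and at most $1$ elsewhere in $\mathcal W$. Since $\beta<1$,

$$0\le|A|+n\int\sum_{j\notin A}g_j\,dG-(n-|A|)\le2|A|-cm.$$

So $m\lesssim1$. Next use $(M-1)^2/M=(M-1)-(1-1/M)$ and parts (ii) and (iv) of Corollary 3.4:

$$\sum_j\frac{(M_j-1)^2}{M_j}\le\sum_j(M_j-1)=n\int(B-1)\,dG\le C\delta m-\frac{c\delta nV}L.$$

The left side is nonnegative, so $V\lesssim Lm/n$. The heaviest patch has $m_i\ge m/K$, and hence $M_i\ge1+cm$. The display now gives $(cm)^2/(1+cm)\le C\delta m$. Therefore

$$m\lesssim\delta,\qquad V\lesssim\delta L/n. \tag{4.2}$$

**Step 2: location of the contacts.** By (4.1), $\Gamma\le B/(1-V/2)$, so every contact has $B\ge1-V/2$. Call a contact *central* if it lies outside $\bigcup_{i\in A}P_i$. Corollary 3.4(iv) and (4.2) show that central contacts satisfy $|w|\lesssim L/\sqrt n$. At least one exists, because $m<n$.

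At a central contact, $|z_j|\lesssim\sqrt L\,|w|=o(1)$, and so $\varphi(z_j)\lesssim L|w|^2$. Thus (4.1) gives

$$M_j=1+O(LV)+o(m)+O(m_j)=1+O(m_j)+o(\delta).$$

In particular, $M_j\asymp1$ for all $j$. Fix $i\in A$ and let $w$ be within bounded distance of $q_i$. The bumps outside $A$ have bounded sum at $w$, and their weights $1/M_j$ are $1+o(\delta)$. The at most $K$ bumps in $A\setminus\{i\}$ are $o(1)$ at $w$, and their weights are $1+O(\delta)$. Hence

$$\Gamma(w)=\frac{g_i(w)}{M_i}+\sum_{j\ne i}g_j(w)+o(\delta). \tag{4.3}$$

If $m_i=0$, this says that $\Gamma=B+o(\delta)$ on $P_i$. By Corollary 3.4(iii) and (2.2), this is impossible when $\zeta_i\ge x+1/K$.

**Step 3: no split atoms.** Suppose that $w$ and $w+tv$ are central contacts, with $|v|=1$ and $t>0$. Then $t\le r:=L^{-2}$ and $|w+rv|\ge r/2$. Corollary 3.4(i) and (4.2) give $1-\Gamma(w+rv)\ge cr^2/L$. Lemma 2.1(b) now yields $0\ge c/L-C/L^2$, which is false. So there is exactly one central contact $\tau$.

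Now let $w_i$ be a contact in $P_i$, where $i\in A$. By (4.3) and Corollary 3.4(ii), $\Gamma(q_i+y)=\Psi_h(y)+o(1)$ for bounded $y$, with $h=h_i/M_i\asymp1$. Since $\Gamma\le1=\Gamma(w_i)$, Lemma 2.2 forces $T(h)=1+o(1)$ and $|w_i-q_i-y_h|=o(1)$. It follows that

$$1-\Gamma(w_i+tv)\ge ct^2-o(1)$$

for unit $v$ and bounded $t\ge0$. Fix $r\in(0,1]$ so small that the error $Cr$ in Lemma 2.1(b) is at most $c/2$. For $t\ge r$ the term $o(1)$ can be absorbed, and for $t\le r$ that lemma applies. We obtain

$$1-\Gamma(w)\gtrsim|w-w_i|^2\qquad(w\in P_i). \tag{4.4}$$

Thus $w_i$ is the only contact in $P_i$.

**Step 4: uniqueness.** All NPMLEs share $(M_j)$, and hence share their contacts. Their masses satisfy

$$M_j=(n-m)\,g_j(\tau)+\sum_lm_l\,g_j(w_l), \tag{4.5}$$

where $l$ runs over the indices in $A$ whose patches contain a contact. Restricted to these same indices $j$, this is a linear system for $(m_l)$ with matrix $(g_j(w_l)-g_j(\tau))$. The matrix has size at most $K$, diagonal entries at least $c_0-o(1)$, and off-diagonal entries $o(1)$. It is invertible, so the masses are determined. □

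### 4.2 Proof of the main theorem

*Proof of Theorem 1.1.* First consider either critical window. On $\mathcal E_K$, outside an event of probability $o(1)$, Proposition 4.1 gives uniqueness and

$$\#\{j:\zeta_j\ge x+1/K\}\le\widehat K_n-1\le\#\{j:\zeta_j>x-1/K\}.$$

By Lemma 2.3(a), the expected difference between the outer counts tends to $e^{-x}(e^{1/K}-e^{-1/K})$. Letting $n\to\infty$ and then $K\to\infty$, we find that

$$\mathbb P\big\{\text{the NPMLE is unique and }\widehat K_n=1+\#\{j:\zeta_j>x\}\big\}\to1. \tag{4.6}$$

The count in (4.6) is binomial with mean tending to $e^{-x}$, so it converges in law to $\mathrm{Pois}(e^{-x})$. This proves both critical limits.

Suppose next that $d=2$ and $\lambda_n\to\infty$, or that $d_n\ge3$ and $s_n^\star\to\infty$. For each fixed $s>0$, eventually $\varepsilon_n\ge\varepsilon_n(s)$. Monotonicity of the one-atom event gives

$$\liminf_n\mathbb P\{\widehat K_n=1\}\ge\exp\{-e^{-x(s)}\},$$

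and the right side tends to one as $s\to\infty$.

All of the arguments above apply along subsequences. Under either $\liminf$ hypothesis, every subsequence has a further subsequence that lies in a critical window or in the case just treated. Along it, $\widehat K_n$ converges in law. Hence $\widehat K_n$ is tight. □

### 4.3 The regularization path

This subsection is needed only for Theorem 1.2. The new point is that an atom which has disappeared cannot return.

Write $I=[s_0,s_1]$. Choose $\mathcal E_K$ and $c_0$ as for $s_0$. These choices serve for all $s\in I$, since $x(s)$ increases and $\beta$ does not. The function $\gamma(s)=1/(1-\varepsilon_n(s))$ is affine, with $\gamma'/\gamma\asymp\delta/L\lesssim1/L$.

All constants above are uniform over $I$. The discarded events can be described through $Z_1,\dots,Z_n$ without reference to $s$, except in Lemma 3.2. In that lemma,

$$\partial_s\log g_j^\circ(w)=-\frac{\gamma'}{2\gamma}\,w\cdot X_j=O(1),$$

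and (3.1) shows that $\mathbb ES_\theta$ is $O(1)$-Lipschitz in $s$. It therefore suffices to take the product of the net with an $\eta$-grid in $I$. Thus Proposition 4.1 holds simultaneously for all $s\in I$. Let $m_l(s)$ be the rescaled mass in the $l$th patch at parameter $s$.

**Lemma 4.2.** *On this event, for all $s<s'$ in $I$ and all $l$, we have $|m_l(s')-m_l(s)|\lesssim s'-s$. Moreover, $m_l(s)=0$ implies $m_l(s')=0$.*

*Proof.* Use primes for the fit at $s'$, and multiply its locations by $\sqrt{\gamma(s)/\gamma(s')}$. Its bumps become $g_j'=e^{-\kappa|w|^2}g_j$, where $\kappa L\asymp\delta(s'-s)$. Since $g_l'\le g_l$, each of its noncentral atoms $w_l'$ lies in $P_l$, with $l\in A$. Here $P_l$ and $A$ refer to the parameter $s$. Put

$$D=\kappa L+\max_j|M_j'-M_j|.$$

By Lemma 2.1(a), $|\nabla(\Gamma'-\Gamma)|\lesssim D$ on $P_l$. If $m_l$ and $m_l'$ are both positive, (4.4) gives

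$$|w_l'-w_l|^2\lesssim1-\Gamma(w_l')\le(\Gamma'-\Gamma)(w_l')-(\Gamma'-\Gamma)(w_l)\lesssim D\,|w_l'-w_l|.$$

So $|w_l'-w_l|\lesssim D$. If a mass vanishes, choose its location in $P_l$ so that $w_l=w_l'$.

We compare (4.5) for the two fits. Put $D_1=D+\sum_l|m_l'-m_l|$. By (2.3), $\tau=-\sum_lm_lw_l/(n-m)$, and likewise for $\tau'$. Hence $|\tau'-\tau|\lesssim D_1\sqrt L/n$, and the central terms differ by $O(D_1L/n)$. The terms with $l\ne j$ differ by $o(D_1)$, because $g_j$ and its gradient are $o(1)$ on $P_l$. The terms with $l=j$ differ by $(m_j'-m_j)g_j(w_j)+O(D)$. Since $g_j(w_j)\ge c_0$, summing over $j\in A$ gives $D_1\lesssim D$.

It follows that $M_j'-M_j=o(D)$ for $j\notin A$. For $l\in A$,

$$M_l-M_l'=m_lg_l(w_l)-m_l'g_l'(w_l')+o(D). \tag{4.7}$$

As in (4.3), on $P_l$ we also have

$$e^{\kappa|w|^2}\Gamma'(w)-\Gamma(w)=g_l(w)\,\frac{M_l-M_l'}{M_lM_l'}+o(D).$$

If $m_l'>0$, the left side is at least $\kappa L$ at $w_l'$. If $m_l>0$, it is at most $C\kappa L$ at $w_l$. Using (4.7) when a mass vanishes, we conclude in all cases that

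$$c\kappa L\,\mathbf 1_{\{m_l'>0\}}-o(D)\le M_l-M_l'\le C\kappa L\,\mathbf 1_{\{m_l>0\}}+o(D).$$

Hence $D\lesssim\kappa L$, so $D_1\lesssim s'-s$. The error terms are now $o(\kappa L)$, which rules out $m_l=0<m_l'$. □

*Proof of Theorem 1.2.* Letting $K\to\infty$ gives simultaneous uniqueness with probability tending to one. By Lemma 4.2, with probability tending to one the path $\widehat K_n(s)-1$ is also nonincreasing and right-continuous.

Put $N_n(s)=\#\{j:\zeta_j>x(s)\}$. Since $x(\cdot)$ is continuous and strictly increasing, the Poisson convergence of the $\zeta_j$ gives $N_n\Rightarrow\mathcal X((x(\cdot),\infty))$ in the $J_1$ topology.

Fix a finite partition of $I$. By (4.6), $\widehat K_n(\cdot)-1$ and $N_n$ agree at all partition points with probability tending to one. If the mesh is small, then with limiting probability close to one, $N_n$ drops by at most one in each cell and does not drop in the last cell. On these events the two paths have their unit jumps in the same cells, so their $J_1$ distance is at most the mesh. Letting the mesh tend to zero completes the proof. □

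## References

[BBM05] G. Ben Arous, L. V. Bogachev and S. A. Molchanov. Limit theorems for sums of random exponentials. *Probab. Theory Related Fields*, 132(4):579–612, 2005.

[BKL02] A. Bovier, I. Kurkova and M. Löwe. Fluctuations of the free energy in the REM and the $p$-spin SK models. *Ann. Probab.*, 30(2):605–651, 2002.

[HSW26] Y. Han, Y. Shen and Y. Wu. Self-regularization and structural adaptation of NPMLE for Gaussian mixture models in all dimensions. arXiv:2610.40566, 2026.

[KW56] J. Kiefer and J. Wolfowitz. Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. *Ann. Math. Stat.*, 27(4):887–906, 1956.

[Lin83] B. G. Lindsay. The geometry of mixture likelihoods: a general theory. *Ann. Stat.*, 11(1):86–94, 1983.

[LM00] B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. *Ann. Stat.*, 28(5):1302–1338, 2000.

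[PW20] Y. Polyanskiy and Y. Wu. Self-regularizing property of nonparametric maximum likelihood estimator in mixture models. arXiv:2008.08244, 2020.

[Rad] *Radial Phase Transitions for Gaussian Mixture NPMLEs in Fixed and Growing Dimensions.* Draft produced by Mark Sellke with GPT-5.6.

[Rob50] H. Robbins. A generalization of the method of maximum likelihood: estimating a mixing distribution (abstract). *Ann. Math. Stat.*, 21(2):314–315, 1950.

[SBB26] V. Serov, A. Balanov and T. Bendory. The interplay of signal-to-noise ratio and variance misspecification in Gaussian mixtures. arXiv:2605.02448, 2026.

[SGS25] J. A. Soloff, A. Guntuboyina and B. Sen. Multivariate, heteroscedastic empirical Bayes via nonparametric maximum likelihood. *J. R. Stat. Soc. Ser. B*, 87(1):1–32, 2025.

[Wan26] H. Wang. Almost-sure uniqueness of the Gaussian location NPMLE. arXiv:2609.23903, 2026.
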